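# A Tight Count of Delayed Loss Spikes in Batch-Normalized Linear Regression Without Whitening

Claude

*Autonomous unpublished manuscript*

**Abstract.** Delayed loss spikes have recently been studied in whitened batch-normalized linear regression, where a spike enlarges the weight norm and thereby stabilizes training. We determine how much of this self-stabilization survives without whitening. Let $\kappa$ be the condition number of the data, and measure the excess loss relative to the zero predictor, capped at one. For every weight learning rate and every initialization, we prove that all increases of this quantity sum to at most $8\kappa+2$. A run therefore has $O(\kappa)$ spikes of any fixed height. This order is attained with three samples in dimension three, on data that are whitened in every direction but one. For almost every initialization in an explicit open set, gradient descent with a small constant learning rate and no weight decay has $\Theta(\varepsilon\kappa)$ spikes that lift the relative loss from at most $2\varepsilon$ to more than $1/2$. Each spike follows $\Omega(1/\varepsilon)$ steps of monotone descent. The low-variance feature acts on the other weights like weight decay and undoes the stabilization after each spike.

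**Keywords:** Loss Spikes, Batch Normalization, Condition Number, Lower Bound

## 1 Introduction

Large training runs sometimes suffer a loss spike after a long stretch of steady progress, and one run may suffer many (Chowdhery et al., 2023; Molybog et al., 2023). Gao, Fang, Zheng and Zou (2026) proposed batch-normalized linear regression as a model of this behavior. In their account, the effective learning rate climbs past a stability threshold and the direction of the weights diverges. The divergence enlarges the weight norm, which brings the effective learning rate down again. Their analysis assumes whitened data, and they leave open what remains true without that assumption.

Whitening matters because two norms are involved. Gradient descent never decreases the Euclidean norm $\|\mathbf w\|$, but the effective learning rate is governed by the covariance norm $\|\mathbf w\|_{\mathbf\Sigma}$. For whitened data the two coincide, so the norm gained in a spike is never lost. For other data, $\|\mathbf w\|_{\mathbf\Sigma}$ can shrink again. The iterates still converge (Cai, Li and Shen, 2019), so there are finitely many spikes of any fixed height. We ask how many.

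Our contributions are the following:

- We bound the total rise of the loss by $8\kappa+2$, independently of the dimension, the learning rates and the initialization (Theorem 1). For whitened data, the number of spikes of a given height is bounded by a constant.

- We construct a matching example (Theorem 2). A single low-variance feature produces a number of spikes proportional to $\kappa$. The spikes are delayed and abrupt, start from arbitrarily small loss, and reach half the loss of the zero predictor.

- The example needs only a relative learning rate $\eta/\|\mathbf w_0\|^2=O(1/\kappa)$. This is within a constant factor of a rate that guarantees monotone descent.

**Scope and limitations.** The results concern the square loss and full-batch gradient descent in exact arithmetic. The example has a repeated top eigenvalue, and one coordinate becomes exponentially small in $1/\varepsilon$ between spikes. We make no claim about gradient noise or rounding. The constants in the lower bound are not optimized. Section 3 fixes notation, Sections 4 and 5 give the results and the ideas behind them, and the appendices contain complete proofs.

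## 2 Related Work

**Normalization without Weight Decay.** Arora, Li and Lyu (2019) used the growth of $\|\mathbf w_t\|$ to obtain stationarity guarantees at arbitrary learning rates. We use the same quantity as a potential. For batch-normalized least squares, Kohler et al. (2019) proved linear convergence with adaptive steps. Cai, Li and Shen (2019) proved convergence to a stationary point for every constant weight learning rate, provided that the scale learning rate lies in $(0,1]$. Our effective learning rate and the threshold in Lemma 4(d) come from their analysis. Gao et al. (2026) study one rising edge in the whitened model, and a step of Lemma 10 is an inequality version of their recursion for the directional ratio. We know of no earlier quantitative upper bound on the number of spikes, and of no earlier proof that this number grows with $\kappa$.

**Normalization with Weight Decay.** Repeated instability of normalized models is usually attributed to weight decay. Li and Arora (2020) proved non-convergence in a simplified setting. Lobacheva et al. (2021) documented periodic destabilization and gave conditions for it, assuming bounds on the gradients. Lyu, Li and Arora (2022) analyzed small oscillations near minimizers, and Li, Zhou and Xu (2026) related spikes to a critical weight norm. Our example has no weight decay, and its Euclidean weight norm never decreases.

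**Edge of Stability and Bifurcation Delay.** Curvature reduction through instability is the catapult effect of Lewkowycz et al. (2020). It also underlies the explanation by Damian, Nichani and Lee (2023) of the edge of stability (Cohen et al., 2021). Our silent stage is an instance of bifurcation delay, and balancing accumulated contraction against later expansion is the classical entry–exit argument (Baesens, 1991; Fruchard and Schäfke, 2008). We prove the estimate we need directly.

## 3 Problem Setup

**Dataset.** Following Gao et al., the samples are $(\mathbf x_i,y_i)\in\mathbb R^d\times\{\pm1\}$ for $i\le n$, and
$$\tilde{\mathbf X}=[y_1\mathbf x_1,\dots,y_n\mathbf x_n],\qquad \mathbf\Sigma=\tfrac1n\tilde{\mathbf X}\tilde{\mathbf X}^T,\qquad \boldsymbol\mu=\tfrac1n\tilde{\mathbf X}\mathbf 1_n .$$
After restricting to the span of the data, $\mathbf\Sigma$ is positive definite. Let $\kappa=\lambda_{\max}/\lambda_{\min}$ be its condition number and write $\langle\mathbf a,\mathbf b\rangle_{\mathbf\Sigma}=\mathbf a^T\mathbf\Sigma\mathbf b$. We assume that $\hat{\mathbf w}=\mathbf\Sigma^{-1}\boldsymbol\mu$ is nonzero.

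**Linear Model and Risk.** The model predicts $\alpha\langle\mathbf x,\mathbf w\rangle/\|\mathbf w\|_{\mathbf\Sigma}$. Put
$$\sigma=\|\mathbf w\|_{\mathbf\Sigma},\qquad \rho=\langle\hat{\mathbf w},\mathbf w\rangle_{\mathbf\Sigma}/\sigma .$$
The square-loss risk is
$$\mathcal R(\mathbf w,\alpha)=\tfrac1{2n}\big\|\alpha\tilde{\mathbf X}^T\mathbf w/\sigma-\mathbf 1_n\big\|^2=\tfrac12(1+\alpha^2-2\alpha\rho).$$

**Gradient Descent.** Starting from $\mathbf w_0\ne0$, with learning rates $\eta>0$ and $\eta_\alpha\in(0,1]$, the iterates satisfy
$$\mathbf w_{t+1}=\mathbf w_t+\frac{\eta\alpha_t}{\sigma_t}\mathbf\Sigma\Big(\hat{\mathbf w}-\rho_t\frac{\mathbf w_t}{\sigma_t}\Big),\qquad \alpha_{t+1}=(1-\eta_\alpha)\alpha_t+\eta_\alpha\rho_t.\tag{1}$$
The effective learning rate is $\hat\eta_t=\eta\lambda_{\max}\alpha_t\rho_t/\sigma_t^2$.

**Spikes.** We measure the excess loss relative to that of the zero predictor:
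$$E_t=\frac{\mathcal R(\mathbf w_t,\alpha_t)-\inf\mathcal R}{\frac12-\inf\mathcal R},\qquad \bar E_t=\min(E_t,1).$$
A *spike of height $\delta$* is an interval $[t,t']$ with $\bar E_{t'}-\bar E_t\ge\delta$, and we count disjoint intervals. The *total rise* of a run is
$$\mathcal V=\sum_{t\ge0}(\bar E_{t+1}-\bar E_t)_+ .$$

**Normalization.** For $k>0$, each of the substitutions
$$(\hat{\mathbf w},\alpha,\eta)\to(\hat{\mathbf w}/k,\alpha/k,k^2\eta),\qquad(\mathbf\Sigma,\hat{\mathbf w})\to(\mathbf\Sigma/k^2,k\hat{\mathbf w}),\qquad(\mathbf w,\eta)\to(k\mathbf w,k^2\eta)$$
preserves (1), $E_t$, $\hat\eta_t$ and $\kappa$. From Section 5 onward we therefore take $\|\hat{\mathbf w}\|_{\mathbf\Sigma}=\lambda_{\max}=\eta=1$. Then $|\rho_t|\le1$, $\|\mathbf v\|_{\mathbf\Sigma}\le\|\mathbf v\|\le\sqrt\kappa\|\mathbf v\|_{\mathbf\Sigma}$ for all $\mathbf v$, and
$$E_t=1+\alpha_t^2-2\alpha_t\rho_t=(\alpha_t-\rho_t)^2+1-\rho_t^2.\tag{2}$$

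## 4 Main Results

### 4.1 An Upper Bound for Every Covariance

**Theorem 1 (Total Rise of the Loss).** *For every dataset, every $\eta>0$, every $\eta_\alpha\in(0,1]$ and every initialization $\mathbf w_0\neq0$, $\alpha_0\in\mathbb R$,*
$$\mathcal V\le 8\kappa+2 .$$
*In particular, there are at most $(8\kappa+2)/\delta$ spikes of height $\delta$.*

This is a self-stabilization statement for the whole run. It needs no alignment assumption and allows $\alpha_t$ and $\rho_t$ to change sign.

### 4.2 A Matching Example with One Unwhitened Feature

For $d\ge3$, consider
$$\mathbf\Sigma=\operatorname{diag}(1,\dots,1,1/\kappa),\qquad \hat{\mathbf w}=\frac{\mathbf e_1+\sqrt{\varepsilon\kappa}\,\mathbf e_d}{\sqrt{1+\varepsilon}}.\tag{3}$$
Here $\|\hat{\mathbf w}\|_{\mathbf\Sigma}=1$, and the last feature carries a fraction $\varepsilon/(1+\varepsilon)$ of the signal.

These moments are realized by $n=d$ samples. Take $\tilde{\mathbf X}=\sqrt d\,\mathbf\Sigma^{1/2}\mathbf O$, where $\mathbf O$ is orthogonal and maps $\mathbf 1_d/\sqrt d$ to $\mathbf\Sigma^{1/2}\hat{\mathbf w}$. The labels can then be fitted exactly, so $E_t$ is twice the training loss.

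**Theorem 2 (Recurrent Delayed Spikes).** *For every $K\ge10^6$ there are $c,\varepsilon_0>0$ with the following property. Let $d\ge3$, $0<\varepsilon\le\varepsilon_0$ and $\kappa\ge3K/\varepsilon$. Run (1) on the data (3) with $\eta>0$, $\eta_\alpha\in[\sqrt\varepsilon,1]$ and $\alpha_0\in(0,1]$. For Lebesgue-almost every $\mathbf w_0$ in the nonempty open set*
$$\rho_0>0,\qquad \frac{\eta}{\|\mathbf w_0\|_{\mathbf\Sigma}^2}<\frac12,\qquad K<\frac{\eta\|\hat{\mathbf w}\|^2}{\|\mathbf w_0\|^2}<2K,\tag{4}$$
*there are times $-1=p_0<T_1<p_1<\dots<T_N<p_N$, with $N=\lfloor c\varepsilon\kappa\rfloor$, such that the following hold for $1\le j\le N$.*

1. ***Stable descent.*** *The loss is nonincreasing on $[p_{j-1}+1,T_j]$. This interval ends with at least $\lfloor1/(100\varepsilon)\rfloor$ steps on which $E_t\le2\varepsilon$.*
2. ***Abrupt spike.*** *We have $E_t\le2\varepsilon$ for $T_j\le t\le p_j-\log(1/\varepsilon)$, and $E_{p_j}>1/2$.*

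*Moreover, $\mathcal V\le8\varepsilon\kappa+10$, so the order $\varepsilon\kappa$ is exact for these runs.*

**Corollary 3 (Worst-Case Number of Spikes).** *Fix $\delta\in(0,1/2)$. As $\kappa\to\infty$, the largest possible number of spikes of height $\delta$ on data of condition number $\kappa$ is $\Theta(\kappa)$. This order is attained with $n=d=3$.*

Theorem 2 has two further consequences. In both, $K$, $\varepsilon$ and $d$ are fixed.

- **Typical initial directions are covered.** Choose $\|\mathbf w_0\|$ to satisfy the last condition of (4), and choose the direction uniformly subject to $\rho_0>0$. Since $\|\hat{\mathbf w}\|^2\asymp\varepsilon\kappa$, the middle condition holds with probability tending to one as $\kappa\to\infty$.

- **The learning rate is nearly as small as instability permits.** Suppose $\rho_0>0$, $0<\alpha_0\le\|\hat{\mathbf w}\|_{\mathbf\Sigma}=1$ and $\eta/\|\mathbf w_0\|^2\le2/\kappa$. Then $\hat\eta_t\le2$ for all $t$, and the loss is monotone by Lemma 4(d). For $\kappa=1$ this recovers the no-rising-edge condition of Gao et al. Under (4) we have $\eta/\|\mathbf w_0\|^2=O(1/\kappa)$, so a constant factor separates guaranteed monotonicity from the largest possible order of spikes.

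**Remark 1.** We do not use the delayed-onset theorem of Gao et al. (their Theorem 2(2)), because its hypothesis as printed cannot be met. With $k=\alpha_{t_0}/\rho_{t_0}<1$, it requires both $8<\|\hat{\mathbf w}\|^2/(k\rho_{t_0}^2)\le4/(3k)$ and $8<3\eta_\alpha/(16e^2(1-k))$. The first gives $k<1/6$ and the second gives $k>0.99$. Their one-step recursion is unaffected.

## 5 Proof Overview

Write $\Delta_t=\mathbf w_{t+1}-\mathbf w_t$ and $r_t=\|\mathbf w_t\|$. Let
$$\omega_t=\frac{\langle\mathbf w_t,\mathbf w_{t+1}\rangle_{\mathbf\Sigma}}{\sigma_t\sigma_{t+1}}\in[-1,1].$$

### 5.1 Charging Loss Increases to the Weight Norm

**Lemma 4 (One-Step Relations).** *For every $t$:*

*(a) $\langle\Delta_t,\mathbf w_t\rangle=0$, $\;r_{t+1}^2=r_t^2+\|\Delta_t\|^2$, and $\|\Delta_t\|\le|\alpha_t|/\sigma_t$.*

*(b) We have*
$$\alpha_t(\rho_{t+1}-\omega_t\rho_t)=\frac{\sigma_t}{\sigma_{t+1}}\|\Delta_t\|^2,\qquad \alpha_{t+1}(\rho_t-\omega_t\rho_{t+1})=\frac{\sigma_{t+1}}{\sigma_t}\langle\Delta_{t+1},\mathbf w_t\rangle .$$

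*(c) $E_{t+1}-E_t\le2\alpha_{t+1}(\rho_t-\rho_{t+1})$.*

*(d) If $\alpha_t,\rho_t>0$, then*
$$\alpha_t(\rho_{t+1}-\rho_t)\ge\frac{\sigma_t}{\sigma_{t+1}}\Big(1-\frac{\hat\eta_t}2\Big)\|\Delta_t\|^2 .$$
*If also $\hat\eta_t\le2$, then $\rho_{t+1}\ge\rho_t$ and $E_{t+1}\le E_t$.*

When $\sigma_t$ is small, a very short step can raise the loss substantially. A rise therefore cannot be charged only to the step that causes it. The second identity in (b) brings in the following step as well, and leads to
$$(\bar E_{t+1}-\bar E_t)_+\le4\sqrt\kappa\,(r_{t+2}-r_t).$$
By (d), rises stop once $r_t\ge\sqrt\kappa$. Theorem 1 follows by telescoping.

### 5.2 The Cycle in the Example

Put $\Gamma=\varepsilon\kappa$ and $a=(1+\varepsilon)^{-1/2}$.

**Lemma 5 (The Dynamics with One Unwhitened Feature).** *For the data (3), there is a fixed unit vector $\mathbf n\perp\mathbf e_1,\mathbf e_d$ such that $\mathbf w_t=x_t\mathbf e_1+z_t\mathbf n+\sqrt\Gamma\,m_t\mathbf e_d$. Let $g_t=a\alpha_t/\sigma_t^3$ and $h_t=g_t\varepsilon m_t(x_t-m_t)$. Then*
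$$\begin{aligned}
x_{t+1}&=x_t+g_tz_t^2-h_t,\\
z_{t+1}&=(1-\hat\eta_t)z_t,\qquad \hat\eta_t=g_t(x_t+\varepsilon m_t),\\
m_{t+1}&=m_t+\kappa^{-1}g_t\big(z_t^2+x_t(x_t-m_t)\big).
\end{aligned}\tag{5}$$
*Moreover, with $Q=\|\mathbf w\|^2=x^2+z^2+\Gamma m^2$,*
$$\sigma^2=x^2+z^2+\varepsilon m^2,\qquad \rho=\frac{a(x+\varepsilon m)}\sigma,\qquad 1-\rho^2=\frac{z^2+a^2\varepsilon(x-m)^2}{\sigma^2}.\tag{6}$$

The term $g_tz_t^2$ is the stabilizing feedback of the whitened model. The new term $-h_t$ plays the role of weight decay. The model needs more relative weight on the weak feature, and it obtains this far faster by shrinking $x$ than by growing $m$.

**Step 1: recover.** While $\sigma\ge1$, the loss decreases, $z$ contracts and $\alpha$ approaches one. The drift $h_t$ eventually brings $\sigma$ below one.

**Step 2: cross the threshold silently.** Now $\hat\eta\approx x^{-2}$, so $z$ contracts for $x>1/\sqrt2$ and expands afterwards. The drift accelerates as $x$ shrinks, so the expansion has less time to act. As a result $z$ is still negligible when $x$ reaches $1/30$.

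**Step 3: erupt and reset.** At this point $|z|$ grows by a factor of at least $199$ per step, too fast for $\alpha$ or $x$ to respond. The loss exceeds $1/2$. An AM–GM inequality shows that a spike this tall returns $\sigma$ above one in the next step.

**Step 4: count the cycles.** One cycle increases $Q$ by $O(1)$. Cycles continue while $m$ is small, and this is guaranteed until $Q$ has grown by $\Omega(\Gamma)$.

## 6 Qualitative Mechanism Illustration

The table summarizes one cycle. Its entries come from Lemmas 8–10, not from a simulation.

| Stage | Effective learning rate | Relative loss | Duration |
|---|---|---|---|
| Recovery | at most $1$ | decreases to at most $2\varepsilon$ | $\Omega(1/\varepsilon)$ |
| Silent crossing | rises from about $1$ to about $900$ | at most $2\varepsilon$ | $\Theta(1/\varepsilon)$ |
| Eruption | at least $200$ before the peak | ends above $1/2$ | loss above $2\varepsilon$ for $O(\log(1/\varepsilon))$ steps |
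| Reset | ends below $1$ | monotone descent resumes next | one step |

During a cycle, $\|\mathbf w\|_{\mathbf\Sigma}$ varies by a factor of at least $30$, while $\|\mathbf w\|$ changes by a factor $1+O(1/(\varepsilon\kappa))$. The usual diagnostic $\eta/\|\mathbf w\|^2$ is therefore almost constant across a spike.

## 7 Conclusion

Self-stabilization survives without whitening, at a cost that is linear in the condition number. Every run has total rise $O(\kappa)$, and one low-variance feature suffices to produce $\Omega(\kappa)$ tall, well-separated spikes. No extension of the whitened theory to general covariances can therefore bound the number of spikes independently of $\kappa$. It remains open how far $K$ can be lowered in Theorem 2, and how the count changes under gradient noise.

## Appendix A: Detailed Proof for the Upper Bound

We drop the index $t$ and use a prime for $t+1$.

**Proof of Lemma 4.** By (1), for every vector $\mathbf v$,
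$$\langle\Delta,\mathbf v\rangle=\frac\alpha\sigma\Big(\langle\hat{\mathbf w},\mathbf v\rangle_{\mathbf\Sigma}-\frac\rho\sigma\langle\mathbf w,\mathbf v\rangle_{\mathbf\Sigma}\Big).\tag{7}$$

(a) Taking $\mathbf v=\mathbf w$ gives orthogonality, and hence the formula for $r'^2$. The bound on $\|\Delta\|$ follows from $\|\mathbf\Sigma\mathbf v\|\le\|\mathbf v\|_{\mathbf\Sigma}$ and $\|\hat{\mathbf w}-\rho\mathbf w/\sigma\|_{\mathbf\Sigma}^2=1-\rho^2$.

(b) For the first identity, take $\mathbf v=\mathbf w'$ in (7) and use $\langle\Delta,\mathbf w'\rangle=\|\Delta\|^2$. For the second, apply (7) at time $t+1$ with $\mathbf v=\mathbf w$.

(c) By (2),
$$E'-E=(\alpha'-\rho)^2-(\alpha-\rho)^2+2\alpha'(\rho-\rho').$$
The claim follows because $|\alpha'-\rho|=(1-\eta_\alpha)|\alpha-\rho|$.

(d) We have
$$2\sigma\sigma'(1-\omega)\le\sigma^2+\sigma'^2-2\sigma\sigma'\omega=\|\Delta\|_{\mathbf\Sigma}^2\le\|\Delta\|^2 .$$
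By (b), $\alpha(\rho'-\rho)=(\sigma/\sigma')\|\Delta\|^2-\alpha\rho(1-\omega)$. Combining the two gives the inequality. The last claim follows from (c), since $\alpha'>0$. ∎

**Proof of Theorem 1.** Let $I_t=(\bar E_{t+1}-\bar E_t)_+\le1$ and $D_t=r_{t+2}-r_t\ge0$. We show that
$$I_t>0\quad\Longrightarrow\quad r_t<\sqrt\kappa\ \text{ and }\ I_t\le4\sqrt\kappa\,D_t.\tag{8}$$

Suppose $I>0$. Then $E<1$, so $\alpha^2<2\alpha\rho$. The dynamics and the loss are invariant under $(\mathbf w,\alpha)\to(-\mathbf w,-\alpha)$, so we may assume $0<\alpha<2\rho$. Then $\alpha'>0$. Since $E'>E$, Lemma 4(d) gives $\hat\eta>2$. Hence $\sigma^2<\alpha\rho/2<1$ and $r<\sqrt\kappa$.

The first identity in Lemma 4(b) gives $\rho'-\omega\rho\ge0$, so
$$(1+\omega)(\rho-\rho')=(\rho-\omega\rho')-(\rho'-\omega\rho)\le\rho-\omega\rho' .$$
Together with Lemma 4(c) and the second identity, this yields
$$(1+\omega)I\le2\frac{\sigma'}\sigma\langle\Delta',\mathbf w\rangle .$$

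Since $\langle\mathbf w,\mathbf w'\rangle=r^2$, the component of $\mathbf w$ orthogonal to $\mathbf w'$ has length $r\|\Delta\|/r'$. As $\Delta'\perp\mathbf w'$, we get $\langle\Delta',\mathbf w\rangle\le r\|\Delta\|\|\Delta'\|/r'$. By Cauchy–Schwarz in $\mathbb R^2$,
$$rr'+\|\Delta\|\|\Delta'\|\le\sqrt{r^2+\|\Delta\|^2}\,\sqrt{r'^2+\|\Delta'\|^2}=r'\,r_{t+2}.$$
Thus $\|\Delta\|\|\Delta'\|/r'\le D$, and
$$(1+\omega)I\le2\sigma'\,\frac r\sigma\,D.\tag{9}$$

*Case 1: $\omega\ge0$ and $\sigma'\le2$.* Since $r/\sigma\le\sqrt\kappa$, (9) gives $I\le4\sqrt\kappa D$.

*Case 2: $\sigma'>2$.* Then $\|\Delta\|\ge\sigma'-\sigma>1$. Using $r<\sqrt\kappa$,
$$D\ge\sqrt{r^2+1}-r\ge\sqrt{\kappa+1}-\sqrt\kappa\ge\frac1{3\sqrt\kappa}.$$
Hence $I\le1\le3\sqrt\kappa D$.

*Case 3: $\omega<0$.* Let $\mathbf v=\mathbf w/\sigma+\mathbf w'/\sigma'$, so that $\|\mathbf v\|_{\mathbf\Sigma}^2=2(1+\omega)$. Since $\langle\mathbf w,\mathbf w'\rangle\ge0$,
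$$\|\mathbf v\|^2\ge\frac{r^2}{\sigma^2}+\frac{r'^2}{\sigma'^2}\ge\frac{2rr'}{\sigma\sigma'}.$$
Therefore $1+\omega\ge rr'/(\kappa\sigma\sigma')$, and (9) gives $I\le2\kappa\sigma'^2D/r'$. Because $\omega<0$,
$$\sigma'^2\le\|\Delta\|_{\mathbf\Sigma}^2\le r'^2-r^2\le2r'D .$$
So $I\le4\kappa D^2$, and $I\le\sqrt I\le2\sqrt\kappa D$.

This proves (8). For any $T$ with $I_T>0$, telescoping gives
$$\sum_{t\le T}I_t\le2+4\sqrt\kappa\sum_{t\le T-2}D_t\le2+8\sqrt\kappa\,r_T\le2+8\kappa .$$
The theorem follows. ∎

**Remark 2.** The inequality $\|\mathbf v\|^2\le\kappa\|\mathbf v\|_{\mathbf\Sigma}^2$ was used only for nonnegative combinations of iterates. If the iterates stay in a convex cone on which it holds with a constant $\kappa'\ge1$, then $\mathcal V\le8\kappa'+2$.

## Appendix B: Detailed Proof for the Lower Bound

Throughout, the hypotheses of Theorem 2 hold and $\eta=1$. The positive constants $c$ and $C$, and those implicit in $O(\cdot)$, depend only on $K$ and may change from line to line. We take $\varepsilon_0$ small in terms of $K$.

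### B.1 Preliminaries

**Proof of Lemma 5.** The first two formulas in (6) follow from $\Gamma/\kappa=\varepsilon$. The third follows from
$$(1+\varepsilon)(x^2+\varepsilon m^2)-(x+\varepsilon m)^2=\varepsilon(x-m)^2 .$$
Update (1) reads $\mathbf w'=\mathbf w+(\alpha/\sigma)\mathbf\Sigma\hat{\mathbf w}-\hat\eta\,\mathbf\Sigma\mathbf w$, where $\hat\eta=g(x+\varepsilon m)$. Thus coordinates $2,\dots,d-1$ are multiplied by $1-\hat\eta$, and
$$x'=x+g\sigma^2-\hat\eta x,\qquad m'=m+\kappa^{-1}(g\sigma^2-\hat\eta m).$$
Substituting $\sigma^2$ and $\hat\eta$ gives (5). ∎

We have $\Gamma\ge3K$ and $\|\hat{\mathbf w}\|^2=a^2(1+\Gamma)\in(2\Gamma/3,2\Gamma)$. In particular $\|\hat{\mathbf w}\|^2>2K$, so the open set (4) contains a positive multiple of $\mathbf e_1$. Condition (4) gives
$$Q_0\ge\sigma_0^2>2,\qquad \Gamma/(3K)\le Q_0\le2\Gamma/K .$$
The sequence $Q_t$ is nondecreasing. With $\underline m=(6K)^{-1/2}$, we obtain
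$$Q_t\le2Q_0\ \Rightarrow\ |m_t|\le\frac2{\sqrt K}\le\frac1{500},\qquad\qquad \sigma_t<1\ \Rightarrow\ |m_t|\ge\underline m.\tag{10}$$
The second implication holds because $\Gamma m_t^2\ge Q_0-1\ge Q_0/2$.

**Lemma 6 (Generic Initialization).** *For almost every $\mathbf w_0$, we have $z_t\ne0$ for all $t$.*

*Proof.* By Lemma 4(a), no iterate vanishes. Hence $\hat\eta_t$ is a real-analytic function of $\mathbf w_0$ on the connected set $\mathbb R^d\setminus\{0\}$. It is not identically one, since $|\alpha_t|\le1$ gives $|\hat\eta_t|\le\kappa/\|\mathbf w_0\|^2$. So each set $\{\hat\eta_t=1\}$ is null. The set $\{z_0=0\}$ is null because $d\ge3$. Now use (5). ∎

Fix such a $\mathbf w_0$ from now on. Define
$$\mathcal C=\{x\ge m\ge\underline m,\ \ 0<\alpha\le1\},$$
and on $\mathcal C$ write $u=|z|/x$.

**Lemma 7 (Invariant Region).** *The region $\mathcal C$ is forward invariant. On it, $0<g\le C$, $0<\hat\eta\le C$, $0\le h\le C\varepsilon$, and*
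$$\sigma^2=(x^2+z^2)(1+O(\varepsilon)),\qquad \rho=(1+u^2)^{-1/2}(1+O(\varepsilon)).\tag{11}$$
*If also $x\le1$ and $|z|\le1$, then*
$$\|\Delta\|\le C(|z|+h).\tag{12}$$

*Proof.* The bounds on $g,\hat\eta,h$ and (11) follow from (6) and $\sigma\ge x\ge m\ge\underline m$. Since $\rho>0$, we have $\alpha'\in(0,1]$. By (5), $m'\ge m$ and
$$x'-m'=(x-m)\big(1-g(\varepsilon m+x/\kappa)\big)+(1-1/\kappa)gz^2 .$$
This is nonnegative, because $1/\kappa\le\varepsilon$ gives $g(\varepsilon m+x/\kappa)\le2\varepsilon/\underline m^2\le1$. Hence $\mathcal C$ is invariant.

For (12), note that $\sqrt\Gamma/\kappa\le\varepsilon$. Therefore
$$|x'-x|\le gz^2+h,\qquad|z'-z|=\hat\eta|z|,\qquad\sqrt\Gamma\,|m'-m|\le\varepsilon gz^2+(x/m)h .$$
Summing these bounds gives (12). ∎

We use two kinds of times.

- A time is *calm* if $\sigma^2\ge1.05$, $\rho>0$ and $0<\alpha\le1$.
- A time is *quiet* if $\rho>0$, $1-\rho^2\le1.5\varepsilon$ and $1-3\varepsilon\le\alpha\le1$.

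At a quiet time, $E\le9\varepsilon^2+1.5\varepsilon\le2\varepsilon$ and $\alpha'\ge1-3\varepsilon$. In $\mathcal C$, the bound $|z|\le\varepsilon$ implies $1-\rho^2\le\varepsilon^2/\underline m^2+\varepsilon\le1.5\varepsilon$ by (6). Consequently:

> **(Q)** A trajectory in $\mathcal C$ that is quiet at some time remains quiet as long as $|z_t|\le\varepsilon$.

### B.2 The Three Stages

Let $L=\lfloor1/(100\varepsilon)\rfloor$. Since $\eta_\alpha\ge\sqrt\varepsilon$, we have $(1-\eta_\alpha)^L\le\varepsilon$.

**Lemma 8 (Recovery).** *Let $t_0$ be calm, with $Q_{t_0}\le2Q_0-5$. Let $T$ be the first later time with $\sigma_T<1$. Then:*

1. *$T$ is finite, $Q_T\le Q_{t_0}+4$, and $E_t$ is nonincreasing on $[t_0,T]$.*
2. *$T-L>t_0$, and every time in $[T-L,T]$ is quiet.*
3. *The state at time $T$ lies in $\mathcal C$, with $|z_T|\le\varepsilon$ and $1-3\varepsilon\le x_T<1$.*

*Proof.* **Descent.** For $t_0\le t<T$, induction with Lemma 4(d) shows that $\alpha_t,\rho_t\in(0,1]$ and $\hat\eta_t\le1$. It also shows that $\rho$ is nondecreasing and $E$ is nonincreasing on $[t_0,T]$. Since $\|\Delta_t\|\le1\le\sigma_t$, we have $\sigma_{t+1}\le2\sigma_t$, and so
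$$\|\Delta_t\|^2\le4\alpha_t(\rho_{t+1}-\rho_t).\tag{13}$$
Summing gives $Q_t\le Q_{t_0}+4$ on $[t_0,T]$. By (10), $|m_t|\le1/500$ there.

**Finite exit.** Suppose $T=\infty$. Then $\Delta_t\to0$ by (13), while $\alpha_t\ge\min(\alpha_{t_0},\rho_{t_0})>0$ and $\sigma_t^2\le2Q_0$. Since $\mathbf\Sigma$ is invertible, (1) gives
$$1-\rho_t^2=\|\hat{\mathbf w}-\rho_t\mathbf w_t/\sigma_t\|_{\mathbf\Sigma}^2\to0 .$$
By (6), $z_t\to0$ and $x_t-m_t\to0$. Hence $\sigma_t^2=(1+\varepsilon)m_t^2+o(1)<1$ eventually, a contradiction.

**Slow exit.** For $t_0\le t<T$, (5) gives
$$\Gamma|m_{t+1}-m_t|=\varepsilon g_t|x_t^2+z_t^2-x_tm_t|\le2\varepsilon\alpha_t .$$
Since $\sigma^2=Q-(\Gamma-\varepsilon)m^2$ and $Q$ is nondecreasing,
$$\sigma_t^2-\sigma_{t+1}^2\le\Gamma|m_{t+1}-m_t|\,|m_{t+1}+m_t|\le\varepsilon\alpha_t.\tag{14}$$
Let $t_1$ be the last time in $[t_0,T)$ with $\sigma^2\ge1.05$. Then (14) gives $\sum_{t_1\le t<T}\alpha_t>1/(20\varepsilon)$.

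Suppose $t_1<t<T$ and $\rho_t\le1/2$. The first coordinate of $\Delta_t$ is
$$\frac{\alpha_t}{\sigma_t}\Big(a-\rho_t\frac{x_t}{\sigma_t}\Big)\ge0.45\,\frac{\alpha_t}{\sigma_t}.$$
Thus $\|\Delta_t\|^2\ge\alpha_t^2/6$, and (13) gives $\alpha_t\le24(\rho_{t+1}-\rho_t)$. Such times contribute at most $24$ to $\sum\alpha_t$.

It follows that at least $1/(20\varepsilon)-25\ge4L$ times in $(t_1,T)$ have $\rho_t>1/2$. By monotonicity of $\rho$,
$$\rho_t>\tfrac12\quad\text{and}\quad1\le\sigma_t^2<1.05\qquad\text{for }T-4L\le t<T .$$

**Alignment.** We use the four blocks of length $L$ in turn.

- On $[T-3L,T)$ we have $\alpha_t\ge(1-\varepsilon)/2\ge1/3$, and hence $\hat\eta_t\in[1/7,1]$.
- On $[T-2L,T]$ we then have $|z_t|\le1.1\,(6/7)^L\le\varepsilon$.
- On $[T-2L,T)$, (6) gives $1-\rho_t^2\le\varepsilon^2+\varepsilon(1+1/500)^2\le1.5\varepsilon$. This persists at $T$ because $\rho$ is nondecreasing.
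- On $[T-L,T]$ we get $1-\alpha_t\le\varepsilon+1.5\varepsilon$. These times are quiet.

**The exit state.** At times $T-1$ and $T$ we have $\rho>1/2$ and $\sigma^2\ge1-\varepsilon$, so $x>0.49>m$. By (5), $m_T>m_{T-1}$. Also $m_T^2>m_{T-1}^2$, because $\sigma$ decreases at this step and $Q$ does not. Together these imply $m_T>0$, and (10) gives $m_T\ge\underline m$. Finally, $1-3\varepsilon\le x_T^2<1$ by (6). ∎

**Lemma 9 (Silent Crossing).** *In the setting of Lemma 8, let $U$ be the first time after $T$ with $x_U\le1/30$. Then $c/\varepsilon\le U-T\le C/\varepsilon$. For $T\le t\le U$,*
$$x_t<1,\qquad|z_t|\le\varepsilon,\qquad Q_t\le Q_T+1.\tag{15}$$
*In particular, all these times are quiet.*

*Proof.* The trajectory stays in $\mathcal C$, and (15) holds at $T$. Suppose it holds on $[T,t]$ for some $t<U$. We prove it at $t+1$.

Every $\tau\in[T,t]$ is quiet by (Q). Since $Q_\tau\le2Q_0$, (10) gives $\underline m\le m_\tau\le1/500\le x_\tau/10$. Hence $g_\tau=x_\tau^{-3}(1+O(\varepsilon))$. Using $z_\tau^2\le\varepsilon^2$ in (5), we obtain
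$$\hat\eta_\tau=x_\tau^{-2}+O(\varepsilon),\qquad b_\tau:=x_\tau-x_{\tau+1}=(1+O(\varepsilon))\frac{\varepsilon m_\tau}{x_\tau^2}\Big(1-\frac{m_\tau}{x_\tau}\Big)\in[c\varepsilon,C\varepsilon].\tag{16}$$
Thus $x_{t+1}<1$ and $t+1-T\le C/\varepsilon$. By (12), $\|\Delta_\tau\|\le C\varepsilon$, so $Q_{t+1}\le Q_T+C\varepsilon\le Q_T+1$.

It remains to bound $z_{t+1}$. If $\hat\eta_\tau\le2$ throughout $[T,t]$, then $|z_{t+1}|\le|z_T|$. Otherwise, let $t^*$ be the first time in $[T,t]$ with $\hat\eta_{t^*}>2$, and put $M=m_{t^*}$. By (16), $x_{t^*}\le2^{-1/2}+O(\varepsilon)$. Define
$$J_-=\int_{1/\sqrt2}^1(2x^2-1)\,dx=\frac{\sqrt2-1}3>0.138,$$
$$J_+=\int_0^{1/\sqrt2}x^2\log(x^{-2}-1)\,dx=\frac23\Big(\log(1+\sqrt2)-\frac1{\sqrt2}\Big)<0.117 .$$
The second integrand has antiderivative $\frac{x^3}3\log(x^{-2}-1)+\frac23(\operatorname{artanh}x-x)$.

**Contraction.** For $T\le\tau<t^*$, we have $|1-\hat\eta_\tau|\le1$ and
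$$\log|1-\hat\eta_\tau|\le|1-\hat\eta_\tau|-1\le-(2-x_\tau^{-2})_++O(\varepsilon).$$
Since $m$ is nondecreasing in $\mathcal C$, (16) gives $x_\tau^2b_\tau\le(1+O(\varepsilon))\varepsilon M$. Therefore
$$\sum_{T\le\tau<t^*}\log|1-\hat\eta_\tau|\le-\frac{1-O(\varepsilon)}{\varepsilon M}\sum_{T\le\tau<t^*}(2x_\tau^2-1)_+\,b_\tau+O(1)\le-\frac{J_-}{\varepsilon M}+O(1).$$
The last step compares a Riemann sum of mesh $O(\varepsilon)$ with the integral of a Lipschitz function, and uses $x_T\ge1-3\varepsilon$.

**Expansion.** Write $\log_+=\max(\log,0)$, which is $1$-Lipschitz. For $t^*\le\tau\le t$,
$$\log|1-\hat\eta_\tau|\le\log_+(x_\tau^{-2}-1)+O(\varepsilon).$$
Now $m_\tau\ge M$, so (16) gives $x_\tau^2b_\tau\ge(0.9-O(\varepsilon))\varepsilon M$. The function $x^2\log_+(x^{-2}-1)$ is nonnegative and Lipschitz on $[1/40,1]$, an interval that contains $x_{t^*},\dots,x_{t+1}$. The same comparison yields
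$$\sum_{t^*\le\tau\le t}\log|1-\hat\eta_\tau|\le\frac{J_+}{0.9\,\varepsilon M}+O(1).$$

**Conclusion.** Since $J_+/0.9<0.13$ and $M\le1$,
$$\log\frac{|z_{t+1}|}{|z_T|}\le-\frac{0.008}{\varepsilon}+O(1)<0 .$$
This completes the induction. The bounds on $U-T$ follow from (16). ∎

**Lemma 10 (Eruption and Reset).** *In the setting of Lemma 9, there is a finite $p>U$ such that:*

1. *$E_p>1/2$, and every time in $[T,\,p-\log(1/\varepsilon)]$ is quiet.*
2. *The time $p+1$ is calm.*
3. *$Q_{p+1}\le Q_U+C$.*

*Proof.* **Growth.** We have $u_U\le\varepsilon/\underline m<0.1$. Let $W$ be the first later time with $u_W\ge0.1$. We claim that for $U\le t\le W$,
$$\alpha_t\ge0.99,\qquad x_t\le\tfrac1{30}+\tfrac14|z_t|.\tag{17}$$

Put $S_t=g_tx_t\le\hat\eta_t$. Whenever (17) holds and $u_t\le0.9$, we have
$$x_t\le\frac1{23},\qquad S_t\ge\frac{0.99\,a\cdot23^2}{(1.81+\varepsilon)^{3/2}}\ge200.\tag{18}$$

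Claim (17) holds at $U$. Suppose it holds at some $t<W$. By (11), $\rho_t\ge1.01^{-1/2}-O(\varepsilon)\ge0.99$, so $\alpha_{t+1}\ge0.99$. By (5) and (18),
$$|z_{t+1}|\ge(S_t-1)|z_t|\ge199|z_t|,$$
$$x_{t+1}-x_t\le S_tu_t|z_t|\le\frac{S_t-2}4|z_t|\le\frac{|z_{t+1}|-|z_t|}4 .$$
This proves (17). Before time $W$, the nonzero sequence $|z_t|$ grows geometrically and stays below $1/230$. Hence $W$ is finite and $\sum_{U\le t<W}|z_t|\le1$.

**The peak.** Let $R=\sqrt{x^2+z^2}$, so that $|z|/R=u/\sqrt{1+u^2}$.

*Case 1: $u_W>0.9$.* Set $p=W$. By (11), $\rho_p\le0.744$, so
$$E_p\ge2\alpha_p(1-\rho_p)\ge2\cdot0.99\cdot0.256>\tfrac12 .$$
Also $\alpha_p|z_p|/R_p\ge0.99\cdot0.66$.

*Case 2: $0.1\le u_W\le0.9$.* Set $p=W+1$. By (5) and (18),
$$u_p\ge\frac{(S_W-1)u_W}{1+S_Wu_W^2}\ge\frac{199\,u_W}{1+200u_W^2}\ge\frac{179.1}{163}>1.09 .$$
Here the first fraction increases with $S_W$, and the second decreases on $[0.1,0.9]$. By (2) and (11),
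$$E_p\ge1-\rho_p^2\ge0.54-O(\varepsilon)>\tfrac12 .$$
Also $\alpha_p\ge\min(\alpha_W,\rho_W)\ge0.74$ and $|z_p|/R_p\ge0.73$.

In both cases,
$$\alpha_p|z_p|/R_p\ge0.54.\tag{19}$$

Let $t'$ be the first time after $U$ with $|z_{t'}|>\varepsilon$. Then $t'\le W$, since $|z_W|\ge\underline m/10$. Geometric growth gives
$$p-t'\le2+\frac{\log(1/\varepsilon)}{\log199}<\log(1/\varepsilon).$$
All times in $[T,t')$ are quiet by (Q). This proves item 1.

**The reset.** By (5), with all quantities on the right taken at time $p$,
$$(x_{p+1},z_{p+1})=(x,z)+gz\,(z,-x)-g\varepsilon m\,(x-m,z).$$
The last vector has length at most $g\varepsilon mR\le\varepsilon/\underline m$. The first two vectors are orthogonal. By AM–GM, (11) and (19), their sum has squared length
$$R^2+g^2z^2R^2\ge2g|z|R^2=2a\alpha\frac{|z|}R\Big(\frac R\sigma\Big)^3\ge1.08-O(\varepsilon).$$
Thus $\sigma_{p+1}^2\ge R_{p+1}^2\ge1.05$. The state at time $p+1$ lies in $\mathcal C$, so this time is calm.

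**The cost.** Summing the first line of (5) gives
$$\sum_{U\le t<W}h_t=x_U-x_W+\sum_{U\le t<W}g_tz_t^2\le C .$$
By (12), $\sum_{U\le t<W}\|\Delta_t\|\le C$, however long this stage lasts. Each of the at most two steps $t\in[W,p]$ has $\|\Delta_t\|\le1/\underline m$ by Lemma 4(a). Hence
$$Q_{p+1}-Q_U=\sum_{U\le t\le p}\|\Delta_t\|^2\le C .$$
This proves item 3. ∎

### B.3 Counting the Cycles

**Proof of Theorem 2.** Start from any calm time $t_0$ with $Q_{t_0}\le2Q_0-5$. Lemmas 8–10 produce times $T<p$ that satisfy items 1 and 2 of the theorem. They also show that $p+1$ is calm and that $Q_{p+1}\le Q_{t_0}+C_1$, for a constant $C_1=C_1(K)\ge5$.

Time $0$ is calm by (4). The $j$-th cycle can therefore begin whenever $Q_0+(j-1)C_1\le2Q_0-5$, which holds for all $j\le Q_0/C_1$. Since $Q_0\ge\varepsilon\kappa/(3K)$, we may take $c=1/(3KC_1)$.

It remains to bound $\mathcal V$. The proof of Lemma 8 uses its hypothesis on $Q_{t_0}$ only to get $|m_t|\le1/500$ from $Q_t\le Q_{t_0}+4$. For $t_0=0$ this implication holds in any case. Indeed, $Q_0>2$ and $Q_0<(1+\Gamma)/K$ give $Q_0+4<3Q_0\le4\Gamma/K$.

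So the loss is nonincreasing until the trajectory enters $\mathcal C$. From then on, the iterates lie in the convex cone $\{0\le m\le x\}$, where $\|\mathbf v\|^2\le(1+\Gamma)\|\mathbf v\|_{\mathbf\Sigma}^2$. Remark 2 gives $\mathcal V\le8(1+\Gamma)+2=8\varepsilon\kappa+10$. ∎

**Proof of Corollary 3.** The upper bound is Theorem 1. For the lower bound, apply Theorem 2 with $d=3$, $K=10^6$ and $\varepsilon=\min\{\varepsilon_0,(1-2\delta)/4\}$. The intervals $[T_j,p_j]$ are disjoint spikes of height $\delta$. ∎
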